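# Variational Gaps for Node Popularity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational estimators for the Two-Way Node Popularity Model (TNPM) treat the row and column labels as independent given the network. The usual justification, that the posterior concentrates on one labeling, fails in sparse networks. In this paper, we ask how much the factorization then loses. Under the Poisson TNPM, we show that the expected gap between the log-likelihood and its variational bound at the true parameters is at most a constant. The constant does not depend on the size of the network, its density, or the popularity parameters. For the latent block model, the same gap can be linear in the number of nodes. We also determine the worst-case gap over all data and parameters up to an additive constant. Under regularity conditions, the gap at the fitted parameters vanishes whenever the average degree diverges, however slowly. Finally, for fixed numbers of communities and bounded popularities, the likelihood itself can be evaluated in polynomial time.

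## 1 Introduction

Likelihood-based community detection requires a sum over exponentially many labelings. For bipartite networks, the standard remedy is to approximate the posterior of the row labels $z$ and column labels $w$ by a product $q_1(z)q_2(w)$. Govaert and Nadif (2008) used this approximation for the latent block model (LBM), and Zhao et al. (2024) used it for the degree-corrected version.

Popularity models let the attractiveness of a node vary from one community to another. Sengupta and Chen (2018) introduced them for undirected networks, and Jing et al. (2024) proposed the bipartite TNPM. Karki et al. (2025) gave the TNPM a Poisson formulation with latent labels and proved label consistency of its variational estimator. They regard the exact likelihood as intractable, and they motivate the factorization by the posterior being close to a point mass. Their theorem, however, allows degrees that diverge too slowly for this to hold.

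The present paper asks how dependent the two labelings really are under the TNPM. An observed edge contributes the factor $\theta_{iw_j}\lambda_{jz_i}$ to the likelihood, and this factor is already a product. Unlike in the LBM, an edge therefore creates no interaction between its endpoints. The labelings interact only through the total expected number of edges. With $K$ row and $L$ column communities, this interaction has rank at most $r=(K-1)(L-1)$.

We establish three results on the gap between the log-likelihood and its best variational bound.

1. At the true parameters, the expected gap is bounded by a constant, with no assumption on size, density, identifiability or degree heterogeneity (Theorem 1).
2. Over all data and parameters, the gap is at most $\frac r2\log(1+N)+O(1)$, where $N$ bounds the expected number of edges. This is attained (Theorem 2).
3. At the fitted parameters, under regularity conditions, the gap tends to zero once the degree diverges. The variational estimator then maximizes the exact log-likelihood up to $o_p(1)$ (Theorem 3).

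The second result shows that low rank alone cannot give the other two. Theorem 1 rests on a further property of the model: nodes that interact strongly are also easy to classify. To use this without assumptions, we reveal labels in an adaptive order, always querying the node that is currently easiest, and show that the information costs of the queries have a bounded sum.

We close with related work. Celisse et al. (2012), Bickel et al. (2013) and Brault et al. (2020) compare variational and maximum likelihood estimation in ordinary block models. Their arguments use posterior concentration, in dense networks or at degrees above $\log n$. Dreveton et al. (2025) and Liu et al. (2026) study clustering error rather than the variational gap.

For low-rank spin systems, Eldan (2020) bounds the mean-field error by the rank times a logarithm; see also Jain et al. (2018, 2019). The order of the upper bound in Theorem 2 and its entropy-versus-covariance argument come from that work. The sharp constant and the matching example are new here. Koehler et al. (2022) give randomized algorithms for low-rank Ising models, and we borrow their device of tilting at a fixed point. Revealing variables and applying the chain rule is familiar from Montanari (2008), where the variables are chosen at random.

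## 2 Model

Let $K,L\ge2$. The labels $z_1,\dots,z_m\in[K]$ and $w_1,\dots,w_n\in[L]$ are independent, with distributions $\pi$ and $\rho$. Given the labels, the entries of the $m\times n$ adjacency matrix are independent, with
$$A_{ij}\sim\mathrm{Poisson}(\theta_{iw_j}\lambda_{jz_i}).$$
All entries of $\Phi=(\pi,\rho,\theta,\lambda)$ are positive. Write $P(z,w,A;\Phi)$ for the joint likelihood, $\ell(\Phi)=\log P(A;\Phi)$ for the marginal log-likelihood, and $p_\Phi$ for the posterior of $(z,w)$.

For a distribution $q$ on labelings with entropy $H(q)$, the evidence lower bound is
$$J(q,\Phi)=E_q\log P(z,w,A;\Phi)+H(q)=\ell(\Phi)-\mathrm{KL}(q\,\|\,p_\Phi).$$
Throughout, we put
$$r=(K-1)(L-1),\qquad N_\theta=\sum_i\max_l\theta_{il},\qquad N_\lambda=\sum_j\max_k\lambda_{jk},\qquad N=N_\theta N_\lambda .$$

## 3 Likelihood-based Exact Inference

For $k<K$ and $l<L$, define
$$X_{kl}(z)=\sum_{i:z_i=k}(\theta_{il}-\theta_{iL}),\qquad Y_{kl}(w)=\sum_{j:w_j=l}(\lambda_{jk}-\lambda_{jK}).$$
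These vectors in $\mathbb R^r$ are sums over nodes, which we write as $X=\sum_ix_i(z_i)$ and $Y=\sum_jy_j(w_j)$.

**Proposition 1.** Let
$$f_i(k)=\pi_k\prod_j\lambda_{jk}^{A_{ij}}e^{-\theta_{iL}\lambda_{jk}},\qquad g_j(l)=\rho_l\prod_i\theta_{il}^{A_{ij}}e^{-\theta_{il}\lambda_{jK}},\qquad c_A=\prod_{i,j}\frac{e^{\theta_{iL}\lambda_{jK}}}{A_{ij}!}.$$
Then $|\langle X,Y\rangle|\le N$, and
$$P(z,w,A;\Phi)=c_A\prod_if_i(z_i)\prod_jg_j(w_j)\,e^{-\langle X(z),Y(w)\rangle}.\tag{1}$$

Expanding the last factor separates the sums over $z$ and $w$, as in the fast Gauss transform (Greengard and Strain, 1991). Let $F_\alpha$ and $G_\alpha$, for $\alpha\in\mathbb Z_{\ge0}^r$, be the Taylor coefficients at zero of
$$F(u)=\prod_i\sum_kf_i(k)e^{\langle u,x_i(k)\rangle},\qquad G(u)=\prod_j\sum_lg_j(l)e^{\langle u,y_j(l)\rangle}.$$

**Proposition 2.** Let $0<\varepsilon<1$ and $D=\lceil8N+\log(1/\varepsilon)\rceil$. Then
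$$c_A\sum_{|\alpha|<D}(-1)^{|\alpha|}\,\alpha!\,F_\alpha G_\alpha$$
equals $P(A;\Phi)$ up to relative error $\varepsilon$. For fixed $K$ and $L$, it can be computed from $f$, $g$ and $c_A$ in $O((m+n)D^{2r})$ arithmetic operations. The same holds for the joint probability of $A$ and any partial labeling.

For bounded popularities, the E-step of the ordinary EM algorithm thus takes time polynomial in $m$, $n$ and the number of digits required. The polynomial has high degree, so the accuracy of the cheaper variational E-step still matters.

## 4 Tightness and Equivalence

**Definition 1 (Variational gap).**
$$\Gamma(A,\Phi)=\ell(\Phi)-\max_{q_1,q_2}J(q_1\otimes q_2,\Phi)=\min_{q_1,q_2}\mathrm{KL}(q_1\otimes q_2\,\|\,p_\Phi).$$

By (1), the best $q_1$ for a given $q_2$ is a product over rows, and likewise for columns. Hence $\Gamma$ is also the error of the fully factorized approximation. Below, $I$ denotes mutual information.

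**Theorem 1.** Let $(z,w,A)$ be generated under $\Phi$, and suppose all entries of $\pi$ and $\rho$ are at least $\pi_0$. There is a constant $C$, depending only on $K$ and $L$, such that for all $m$, $n$, $\theta$ and $\lambda$,
$$I(z;w\mid A)\le C\pi_0^{-3}\qquad\text{and}\qquad E\,\Gamma(A,\Phi)\le C\pi_0^{-3}.$$

These are bounds for the whole network, not per node. They cover bounded degrees, where the posterior entropy is of order $m+n$. They also cover the gamma and Pareto designs simulated by Karki et al. (2025), which lie outside that paper's assumptions.

*Remark 1.* An elementary comparison shows that the LBM behaves differently. Take $m=n$ large and Poisson means $(d/n)B_{z_iw_j}$, where $B\in(0,1]^{K\times L}$ is fixed with rank at least two and $1\le d\le\log n$. By the mean-field equations, the optimal product measure gives probability at least $ce^{-d}$ to every label of an endpoint of an isolated edge.

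In the joint law of the two endpoints, move mass $\varepsilon$ around a nonzero $2\times2$ minor of $B$, keeping the marginals fixed. In the favorable direction this gains $c\varepsilon$ in expected log-likelihood and loses at most $C\varepsilon^2e^{2d}$ in entropy. Each isolated edge therefore contributes at least $ce^{-2d}$ to the gap. There are at least $cnde^{-2d}$ such edges on average, so the expected gap is at least $cnde^{-4d}$.

This is consistent with Theorem 1. Writing an LBM as a TNPM requires popularities that depend on the labels being summed over, so the marginal likelihoods are not nested.

The next result makes no assumption on how the data were generated.

**Theorem 2.** For every $A$ and $\Phi$,
$$\Gamma(A,\Phi)\le r\log(1+\sqrt N/2)+r.$$
For every $K$ and $L$, there is a sequence $(A,\Phi)$ with $N\to\infty$ such that
$$\Gamma(A,\Phi)\ge\frac r2\log N-O(1).$$
In this sequence, $\pi$ and $\rho$ are uniform, the entries of $A$ are bounded, and the popularities take two fixed values.

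We now turn to fitted parameters. Fix $K$, $L$, $\pi_0>0$ and $\kappa>1$. Let $\mathcal C$ be the set of $\Phi$ whose community probabilities are at least $\pi_0$ and whose popularities lie in $[\eta/\kappa,\eta]$, where $\eta$ may depend on $n$. Assume $m\asymp n$, so that $d=n\eta^2$ is the order of the expected degrees. We condition on the true labels $z^*,w^*$ and impose the following conditions.

**(C1)** The true parameter $\Phi^*$ lies in $\mathcal C$, and every true community has size at least a constant multiple of $n$.

**(C2)** There is a constant $\tau>0$ such that
$$\|\log\lambda^*_{\cdot k}-\log\lambda^*_{\cdot k'}-u\|^2\ge\tau n$$
for all $k\ne k'$ and all $u\in\mathbb R^n$ taking at most $L$ values on each true column community. The analogous condition holds for $\theta^*$, with at most $K$ values on each true row community.

**(C3)** For every $\delta>0$ there is $\gamma>0$ such that, for large $n$, every row $i$ has at least $\gamma n$ rows $i'$ in its true community with $\|\theta^*_{i'}-\theta^*_i\|_\infty\le\delta\eta$. The analogous condition holds for columns.

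*Remark 2.* Condition (C2) follows from the separation condition in the consistency theorem of Karki et al. (2025). To see this, clip $u$ to $[-\log\kappa,\log\kappa]$, partition each community into the level sets of $u$, and use $|\log x-\log y|\ge|x-y|/\max(x,y)$.

Condition (C3) is additional and excludes isolated popularity profiles. It holds almost surely if, within each community, the vectors $\theta_i^*/\eta$ or $\lambda_j^*/\eta$ are drawn independently from a fixed law. This follows by covering the support with finitely many small balls of positive mass.

Let $\hat\Phi_{\rm ML}$ maximize $\ell$ over $\mathcal C$. Let $(\hat q_1,\hat q_2,\hat\Phi_{\rm V})$ maximize $J(q_1\otimes q_2,\Phi)$ subject to $\Phi\in\mathcal C$.

**Theorem 3.** Under (C1)–(C3), if $n\to\infty$ and $d\to\infty$, then $\Gamma(A,\hat\Phi_{\rm ML})=o_p(1)$ and $\Gamma(A,\hat\Phi_{\rm V})=o_p(1)$. Consequently,
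$$\frac{P(A;\hat\Phi_{\rm V})}{P(A;\hat\Phi_{\rm ML})}\to1\qquad\text{and}\qquad\|\hat q_1\otimes\hat q_2-p_{\hat\Phi_{\rm V}}\|_{\rm TV}\to0$$
in probability.

*Remark 3.* The posterior in Theorem 3 need not be near a point mass. If $d\le\frac13\log n$, then with high probability at least $me^{-d}/2$ rows are isolated. For any $\Phi\in\mathcal C$, their labels are independent given $(A,w)$, and each value has probability at least $\pi_0e^{-d}$. Every labeling then has posterior probability at most $\exp(-cn^{1/3})$.

## 5 Conclusion

Under the Poisson TNPM, the variational factorization is accurate even when many labels remain uncertain. It loses a bounded amount at the true parameters, a logarithmic amount in the worst case, and a vanishing amount at the fitted parameters in the setting of Theorem 3.

Theorem 3 concerns global maximizers and says nothing about the convergence of EM iterations. The decomposition (1) is specific to the Poisson likelihood. We do not know whether the gap at the fitted parameters stays bounded when the degree is bounded. There, Theorem 2 gives $O(\log n)$.

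# Supplementary Materials

## S1 Proofs of technical results in Section 3

### S1.1 Proof of Proposition 1

The factors $(\theta_{iw_j}\lambda_{jz_i})^{A_{ij}}$ split between $g_j$ and $f_i$. For the exponential factors, use
$$\theta_{iw_j}\lambda_{jz_i}=(\theta_{iw_j}-\theta_{iL})(\lambda_{jz_i}-\lambda_{jK})+\theta_{iL}\lambda_{jz_i}+\theta_{iw_j}\lambda_{jK}-\theta_{iL}\lambda_{jK}.$$
The first terms on the right sum over $(i,j)$ to $\langle X,Y\rangle$. Each is at most $\max_l\theta_{il}\max_k\lambda_{jk}$ in absolute value. ∎

### S1.2 Proof of Proposition 2

For $|x|\le N$, the Taylor polynomial of $e^{-x}$ of degree $D-1$ has relative error at most
$$e^{2N}N^D/D!\le e^{2N}(eN/D)^D\le e^{2N-D}\le\varepsilon .$$
At $x=\langle X,Y\rangle$, this polynomial equals $\sum_{|\alpha|<D}(-1)^{|\alpha|}X^\alpha Y^\alpha/\alpha!$. Substitute it in (1) and sum over labelings, using $\sum_zX(z)^\alpha\prod_if_i(z_i)=\alpha!F_\alpha$ and the corresponding identity for $G$.

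The coefficients require $m+n$ multiplications of truncated series with at most $D^r$ terms. To impose a partial labeling, set the excluded $f_i(k)$ and $g_j(l)$ to zero. ∎

## S2 Proofs of technical results in Section 4

Until Section S2.3, constants depend only on $K$ and $L$. Put
$$\alpha_i(l,l')=(\sqrt{\theta_{il}}-\sqrt{\theta_{il'}})^2,\qquad\beta_j(k,k')=(\sqrt{\lambda_{jk}}-\sqrt{\lambda_{jk'}})^2 .$$
The first lemma bounds what the column labels add to the information in one row.

**Lemma S.1.** Fix a row $i$. Let $z_i\in S$ and $w_j\in T_j$ be independent with arbitrary laws, and let the row $A_i$ be generated as in Section 2. Let $\xi$ be the part containing $z_i$ in a fixed partition of $S$. Put
$$o_j=\max_{l\in T_j}\theta_{il}-\min_{l\in T_j}\theta_{il}.$$
Suppose that $t>0$ and $\sigma\ge0$ satisfy
$$\sum_jE[\theta_{iw_j}]\beta_j(k,k')\ge t\quad\text{for $k,k'$ in different parts},$$
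$$\sum_jo_j^2(\lambda_{jk}-\lambda_{jk'})^2\le\sigma^2\quad\text{for all }k,k'\in S.$$
Then $I(\xi;w\mid A_i)\le C\sigma^2/t^2$.

*Proof.* By taking limits, we may assume $\sigma>0$. The law of $z_i$ given $(A_i,w)$ is
$$p(k)\propto P(z_i=k)\prod_j\lambda_{jk}^{A_{ij}}e^{-\theta_{iw_j}\lambda_{jk}}.$$
Define $Q_0$ by replacing each $\theta_{iw_j}$ with its mean. Then $Q_0$ depends only on $A_i$, and
$$Q_0(k)\propto p(k)e^{\Delta_k},\qquad\Delta_k=\sum_j(\theta_{iw_j}-E\theta_{iw_j})\lambda_{jk}.$$
Put $\Delta=\max_{k,k'\in S}|\Delta_k-\Delta_{k'}|$. By independence, $E\Delta^2\le C\sigma^2$.

Let $\bar p$ and $\bar Q_0$ be the induced laws on parts, and let $B^*$ be the part containing a mode of $p$. We can write $\bar Q_0(B)\propto\bar p(B)e^{s_B}$ with $s_{B^*}=0$ and $|s_B|\le\Delta$. Using $\log x\le x-1$,
$$\mathrm{KL}(\bar p\|\bar Q_0)\le\sum_B\bar p(B)(e^{s_B}-1-s_B)\le\Delta^2e^\Delta(1-\bar p(B^*)).$$
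Moreover, $1-\bar p(B^*)\le\sum\sqrt{p(k)p(k')}$, where the sum is over pairs in different parts. The Hellinger affinity of Poisson laws gives
$$E\big[\sqrt{p(k)p(k')}\mid w\big]\le\exp\Big(-\tfrac12\sum_j\theta_{iw_j}\beta_j(k,k')\Big).$$

Let $\mathcal E$ be the event that $\Delta\le t/8$ and that $\sum_j\theta_{iw_j}\beta_j(k,k')\ge t/2$ for all pairs in different parts. This event depends only on $w$. Hence
$$E[1_{\mathcal E}\,\mathrm{KL}(\bar p\|\bar Q_0)]\le C\sigma^2e^{-t/8}.$$
Since $\beta_j(k,k')\le|\lambda_{jk}-\lambda_{jk'}|$, Hoeffding's inequality gives $P(\mathcal E^c)\le Ce^{-x}$ with $x=t^2/(32\sigma^2)$.

Let $Q$ be the mixture of $\bar Q_0$ with the uniform law on parts, the latter having weight $e^{-x}/2$. Then
$$\mathrm{KL}(\bar p\|Q)\le\min\{\mathrm{KL}(\bar p\|\bar Q_0)+e^{-x},\ x+\log2K\}.$$
Because $Q$ depends only on $A_i$,
$$I(\xi;w\mid A_i)\le E\,\mathrm{KL}(\bar p\|Q)\le C\sigma^2e^{-t/8}+C(1+x)e^{-x}\le C\sigma^2/t^2.\qquad∎$$

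Mutual information and the variational gap use opposite directions of the divergence. The second lemma passes from one to the other. Its proof combines dependent random choice (Fox and Sudakov, 2011) with a maximal-volume basis (Awerbuch and Kleinberg, 2008). Related rectangle theorems appear in Alon et al. (2005).

**Lemma S.2.** Let $p$ be a positive distribution on a finite product space, with marginals $p_1,p_2$ and mutual information $I$. Suppose that
$$\iota(z,w):=\log\frac{p(z,w)}{p_1(z)p_2(w)}=\langle u(z),v(w)\rangle,\qquad u(z),v(w)\in\mathbb R^R.$$
Then $\min_{q_1,q_2}\mathrm{KL}(q_1\otimes q_2\|p)\le C_0R(I+I^{1/4})$ for an absolute constant $C_0$.

*Proof.* The case $I=0$ is trivial. Fix $t>0$ and an integer $s>R$, and put $a=(p_1\otimes p_2)(|\iota|\le t)$. Draw $z\sim p_1$ and $w^1,\dots,w^s\sim p_2$ independently. By Jensen's inequality, the event $\mathcal E$ that $|\iota(z,w^b)|\le t$ for all $b$ has probability at least $a^s$.

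Call an index $b$ redundant if $v(w^b)\in R\cdot\mathrm{conv}\{\pm v(w^{b'}):b'\ne b\}$. Among the $s$ vectors, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. Thus at least $s-R$ indices are redundant. By exchangeability,
$$P(\mathcal E,\ s\text{ is redundant})\ge a^s(1-R/s).$$
Hence, for some values of $w^1,\dots,w^{s-1}$, the sets
$$\mathcal S=\{z:|\iota(z,w^b)|\le t\text{ for all }b<s\},\qquad\mathcal T=\{w:v(w)\in R\cdot\mathrm{conv}\{\pm v(w^b):b<s\}\}$$
satisfy $p_1(\mathcal S)p_2(\mathcal T)\ge a^s(1-R/s)$. On $\mathcal S\times\mathcal T$ we have $|\iota|\le Rt$. Taking $q_1=p_1(\cdot\mid\mathcal S)$ and $q_2=p_2(\cdot\mid\mathcal T)$ gives
$$\mathrm{KL}(q_1\otimes q_2\|p)\le Rt+s\log(1/a)-\log(1-R/s).\tag{S.1}$$

Suppose first that $I>1/144$, and take $t=4I+2$ and $s=2R$. We have $p(\iota<-t)\le e^{-t}$. Also $E_p\iota_-\le1/e$, so $p(\iota>t)\le(I+1/e)/t\le1/4$. Therefore $p(|\iota|\le t)\ge1/2$ and $a\ge e^{-t}/2$. The right side of (S.1) is $O(RI)$.

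Suppose next that $I\le1/144$, and take $t=I^{1/4}$ and $s=\lceil2R/t\rceil$. We have $I=E_{p_1\otimes p_2}\psi(\iota)$, where $\psi(x)=xe^x-e^x+1\ge0$. Since $\psi(x)\ge t^2/6$ for $|x|\ge t$, it follows that $1-a\le6t^2\le1/2$. The right side of (S.1) is at most $38Rt$. ∎

### S2.1 Proof of Theorem 1

*Step 1: the order of the queries.* We reveal the labels in stages. The current state is a product set $\mathcal R=\prod_iS_i\times\prod_jT_j$ known to contain $(z,w)$. Initially it is the whole space. A subscript $\mathcal R$ denotes conditioning on $(z,w)\in\mathcal R$. Under this conditioning the labels are independent, and each remaining value has probability at least $\pi_0$.

For $k,k'\in S_i$ and $l,l'\in T_j$, define
$$h_i(k,k')=\sum_jE_{\mathcal R}[\theta_{iw_j}]\beta_j(k,k'),\qquad h'_j(l,l')=\sum_iE_{\mathcal R}[\lambda_{jz_i}]\alpha_i(l,l').$$
Let $h$ be the largest of all these numbers. If $h=0$, we stop. In that case all labelings in $\mathcal R$ give the same law to $A$, so $I_{\mathcal R}(z;w\mid A)=0$.

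Otherwise, choose a node attaining $h$ by a fixed rule. Suppose it is row $i$; columns are treated symmetrically. Join $k,k'\in S_i$ when $h_i(k,k')<h/K^2$. Since $\sqrt{h_i}$ satisfies the triangle inequality, the pair attaining $h$ lies in different connected components. Reveal the component $\xi$ containing $z_i$, and replace $S_i$ by it. Each row is queried at most $K-1$ times.

The chain rule gives
$$I_{\mathcal R}(z;w\mid A)=I_{\mathcal R}(\xi;w\mid A)+I_{\mathcal R}(z;w\mid A,\xi).$$
Call the first term on the right the cost of the query. Iterating, $I(z;w\mid A)$ equals the expected total cost. The pairs $(z_i,A_i)$ are independent given $w$, so the cost is at most
$$H_{\mathcal R}(\xi\mid A_i)-H_{\mathcal R}(\xi\mid A_i,w)=I_{\mathcal R}(\xi;w\mid A_i).$$

*Step 2: the cost of one query.* With the convention $0/0=0$, put
$$W(k,l,l')=\sum_{i':k\in S_{i'}}\alpha_{i'}(l,l'),\qquad\omega=\sum_{k\in S_i}\sum_{l<l'}\frac{\alpha_i(l,l')}{W(k,l,l')}.$$
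Fix $k,k'\in S_i$ and a column $j$ with $o_j>0$. Let $l$ and $l'$ maximize and minimize $\theta_{i\cdot}$ on $T_j$. Let $\bar k\in\{k,k'\}$ have the larger value of $\lambda_{j\cdot}$. The inequality $(x-y)^2\le4\max(x,y)(\sqrt x-\sqrt y)^2$ gives
$$o_j^2(\lambda_{jk}-\lambda_{jk'})^2\le16\,\theta_{il}\beta_j(k,k')\cdot\lambda_{j\bar k}\alpha_i(l,l').$$
Here $\theta_{il}\le E_{\mathcal R}[\theta_{iw_j}]/\pi_0$. By the maximality of $h$,
$$h\ge h'_j(l,l')\ge\pi_0\lambda_{j\bar k}W(\bar k,l,l'),$$
so $\lambda_{j\bar k}\alpha_i(l,l')\le h\omega/\pi_0$. Summing over $j$,
$$\sum_jo_j^2(\lambda_{jk}-\lambda_{jk'})^2\le16\pi_0^{-2}h\omega\,h_i(k,k')\le16\pi_0^{-2}h^2\omega .$$
Lemma S.1 with $t=h/K^2$ now bounds the cost by $C\pi_0^{-2}\omega$, a quantity that does not involve $h$.

*Step 3: summing the costs.* Define
$$W^*(k,l,l')=\sum_{i':z_{i'}=k}\alpha_{i'}(l,l'),\qquad\omega_i^*=\sum_{l<l'}\frac{\alpha_i(l,l')}{W^*(z_i,l,l')}.$$
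For every $z$, we have $\sum_i\omega_i^*\le KL^2$. On $\mathcal R$ we have $W^*\le W$, and so $E_{\mathcal R}\omega_i^*\ge\pi_0\omega$. The queried node is determined by $\mathcal R$. The tower property therefore gives
$$E\sum_{\text{row queries}}\omega\le\pi_0^{-1}(K-1)\,E\sum_i\omega_i^*\le\pi_0^{-1}K^2L^2 .$$
The same bound holds for column queries. Thus $I(z;w\mid A)\le C\pi_0^{-3}$.

By (1), Lemma S.2 applies to $p_\Phi$ with $R=r+2$ for each value of $A$. Averaging over $A$ and using Jensen's inequality for $I^{1/4}$ proves the second bound. ∎

### S2.2 Proof of Theorem 2

*Upper bound.* Put $s=\sqrt{N_\lambda/N_\theta}$ and $U=sX-Y/s$. Each coordinate of $U$ ranges over an interval of length at most $2\sqrt N$. Hence some cube of side $4$ contains $U$ with posterior probability at least $(1+\sqrt N/2)^{-r}$. Let $\tilde p$ be the posterior conditioned on this event. Then
$$J(\tilde p,\Phi)\ge\ell(\Phi)-r\log(1+\sqrt N/2).$$
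Replace $\tilde p$ by the product of its two marginals. This does not decrease the entropy. By (1), it changes the expected log-likelihood by
$$\sum_{k,l}\mathrm{Cov}_{\tilde p}(X_{kl},Y_{kl})\ge-\tfrac14\sum_{k,l}\mathrm{Var}_{\tilde p}(U_{kl})\ge-r .$$

*Lower bound.* Let $M=\max(K,L)-1$ and $\eta^2=\log2$, and let $t$ be a positive integer. Take uniform $\pi$ and $\rho$, and construct the network as follows.

- Rows are triples $(k,l,a)\in[M]\times[L-1]\times[t]$. Such a row has popularity $2\eta$ in column community $l$ and $\eta$ in the others.
- Columns are triples $(k,l,b)\in[K-1]\times[M]\times[t]$. Such a column has popularity $2\eta$ in row community $k$ and $\eta$ in the others.
- For $k<K$ and $l<L$, row $(k,l,a)$ and column $(k,l,b)$ are joined by $M+1\{a+b>t\}$ edges. There are no other edges.

Then $N\asymp t^2$. Divide (1) by its value when all row labels are $K$ and all column labels are $L$. This does not change the gap, and it normalizes $f_i(K)=g_j(L)=1$.

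For $k<K$, row $(k,l,a)$ has degree $Mt+a$, and $\sum_j\theta_{iL}(\lambda_{jk}-\lambda_{jK})=Mt\log2$ for every row $i$. Hence $f_i(k)=2^a$ for rows $i=(k,l,a)$, and $f_i(k)=2^{-Mt}$ for all other rows. The factors $g_j$ have the analogous form. Moreover, $X_{kl}/\eta$ counts the rows $(\cdot,l,\cdot)$ labeled $k$, and $Y_{kl}/\eta$ counts the columns $(k,\cdot,\cdot)$ labeled $l$.

Put $\phi(x)=(t+\frac12)x-x^2/2$. For an integer $x\in[0,t]$, this is the sum of the $x$ largest elements of $[t]$. For all real $x,y$,
$$\phi(x)+\phi(y)-xy=\phi(x+y)\le\phi(t)+\tfrac18.\tag{S.2}$$
For each of the $r$ pairs $(k,l)$, choose $x\in\{0,\dots,t\}$. Give label $k$ to the $x$ rows $(k,l,a)$ with largest $a$, and label $l$ to the $t-x$ columns $(k,l,b)$ with largest $b$. Give all remaining nodes the label $K$ or $L$. By (S.2), each such labeling has weight $2^{r\phi(t)}$. The total weight is therefore at least $(t+1)^r2^{r\phi(t)}$.

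Now take any $q_1\otimes q_2$. Measure $J$ in bits and bound the entropy by the sum of the node entropies. Fix $(k,l)$. Let $x\in[0,t]$ be the expected number of rows $(k,l,\cdot)$ labeled $k$, and define $y$ likewise for columns. For any real $u$, the Gibbs variational principle bounds the entropy plus expected $\log_2f_i$ of these $t$ rows by
$$ux+\sum_{a=1}^t\log_2(1+2^{a-u}+K2^{-t})\le ux+\sum_{a=1}^t(a-u)_++C .$$
For $u=t-x$, the last sum is at most $x(x+1)/2+1/8$, so the bound is at most $\phi(x)+C$.

Similarly, the columns contribute at most $\phi(y)+C$. By independence, the interaction term for $(k,l)$ contributes at most $-xy$. The isolated nodes contribute $O(t2^{-t})$ in total. By (S.2), the variational bound is at most $r\phi(t)+C$ bits. Thus $\Gamma\ge r\log(t+1)-C$. ∎

### S2.3 Proof of Theorem 3

Both estimators maximize $J$ over $\mathcal Q\times\mathcal C$, where $\mathcal Q$ consists either of all distributions or of all products $q_1\otimes q_2$. Let $(\hat q,\Phi)$ be either maximizer, and write $p=p_\Phi$. We show that $\Gamma(A,\Phi)=o_p(1)$. Constants may now depend on the fixed quantities in the assumptions.

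Let $P^*$ be the true mean matrix, and put $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. On $[\eta^2/\kappa^2,\eta^2]$ we have $\mathrm{kl}(a,b)\asymp\eta^2\log^2(a/b)$. Define
$$\mathcal K(z,w)=\sum_{i,j}\mathrm{kl}(P^*_{ij},\theta_{iw_j}\lambda_{jz_i}).$$

*Step 1: the fitted means are close to the truth.* Uniformly in the labels and parameters,
$$\log\frac{P(z,w,A;\Phi)}{P(z^*,w^*,A;\Phi^*)}=-\mathcal K(z,w)+\sum_{i,j}(A_{ij}-P^*_{ij})\log\frac{\theta_{iw_j}\lambda_{jz_i}}{P^*_{ij}}+O(n).$$
After dividing all popularities by $\eta$, the matrix of logarithms is a sum of $2(K+L)$ rank-one matrices with bounded factors. Bernstein's inequality and a union bound over sign vectors give
$$\max_{\|u\|_\infty,\|v\|_\infty\le1}|u^\top(A-P^*)v|=O_p(n\sqrt d).$$
Entropies are $O(n)$, and $J(p,\Phi)\ge J(\hat q,\Phi)\ge\log P(z^*,w^*,A;\Phi^*)$. Hence
$$E_{\hat q}\mathcal K+E_p\mathcal K=o_p(nd).\tag{S.3}$$

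*Step 2: a single permutation matches the labels.* Suppose $\mathcal K(z,w)=\epsilon nd$ with $\epsilon\le\epsilon_0$, a small constant. Call row $i$ accurate if
$$\sum_j\log^2(\theta_{iw_j}\lambda_{jz_i}/P^*_{ij})<\tau n/4 .$$
All but $C\epsilon n$ rows are accurate.

Two accurate rows with the same label under $z$ have the same true label. Otherwise, subtracting their vectors of logarithms contradicts (C2), with $u_j$ a function of $(w_j,w_j^*)$. By (C1), every true community contains an accurate row. Therefore $z_i=\sigma(z_i^*)$ on accurate rows, for some permutation $\sigma$. The same argument gives a permutation $\sigma'$ for columns.

Changing one label changes $\mathcal K$ by at most $Cd$, so $\mathcal K(\sigma z^*,\sigma'w^*)\le C\epsilon nd$. The row of true community $k$ that contributes least to this sum yields
$$\log\lambda_{\cdot\sigma(k)}=\log\lambda^*_{\cdot k}+u_k+e_k,\qquad\|e_k\|^2\le C\epsilon n.\tag{S.4}$$
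Here $u_k$ and $e_k$ have bounded entries, and $u_k$ is constant on true column communities. For small $\epsilon_0$, (C2) prevents one column of $\lambda$ from satisfying such a relation for two values of $k$. Thus $\sigma$, and likewise $\sigma'$, is the same for all labelings with $\epsilon\le\epsilon_0$.

Rename the fitted communities so that both permutations are the identity. Every labeling then has at most $C\mathcal K(z,w)/d$ errors, this being trivial when $\epsilon>\epsilon_0$. By (S.3), the expected number of errors under both $\hat q$ and $p$ is $o_p(n)$. Applying the argument to a minimizer of $\mathcal K$ also gives $\mathcal K(z^*,w^*)=o_p(nd)$, and (S.4) with $\|e_k\|^2=o_p(n)$.

*Step 3: few rows are atypical.* Say that a property holds for *almost all rows* if it fails for $o_p(n/d)$ rows. For each fixed $\delta>0$, we claim the following.

(a) If $v$ is deterministic with bounded entries, then $|\sum_j(A_{ij}-P^*_{ij})v_j|\le\delta d$ for almost all rows.

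(b) If $v\in[0,1]^n$ may depend on the data and $\|v\|_1=o_p(n)$, then $\sum_jA_{ij}v_j\le\delta d$ for almost all rows.

For (a), Bernstein's inequality bounds the expected number of failures by $2me^{-cd}=o(n/d)$.

For (b), fix $\gamma>0$ and put $s=\lceil\gamma n/d\rceil$. If $\|v\|_1\le\epsilon n$ and $s$ rows fail, then some $s\times\lceil\epsilon n\rceil$ submatrix of $A$ has sum above $s\delta d$. Each such sum is Poisson with mean at most $2\epsilon sd$. The probability that such a submatrix exists is at most
$$\binom ms2^n(2e\epsilon/\delta)^{s\delta d}\le\Big[(Cd/\gamma)\,2^{d/\gamma}(2e\epsilon/\delta)^{\delta d}\Big]^s .$$
This tends to zero when $\epsilon$ is small in terms of $\delta$ and $\gamma$, which proves (b).

*Step 4: almost all labels have a large margin.* For $\vartheta\in[\eta/\kappa,\eta]^L$, define
$$\Lambda_i(\vartheta,k;w)=\sum_j\Big[A_{ij}\log\frac{\vartheta_{w_j}\lambda_{jk}}{P^*_{ij}}-\vartheta_{w_j}\lambda_{jk}+P^*_{ij}\Big],\qquad\mathcal K_i(\vartheta,k)=\sum_j\mathrm{kl}(P^*_{ij},\vartheta_{w_j^*}\lambda_{jk}).$$
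By (S.4), the vector with entries $\log(\vartheta_{w^*_j}\lambda_{jk}/P^*_{ij})$ is the sum of three terms:

- a bounded linear combination of the indicators of the true column communities;
- the deterministic vector $\log\lambda^*_{\cdot k}-\log\lambda^*_{\cdot z_i^*}$;
- the error $e_k$, for which $\|e_k\|_1=o_p(n)$.

By (C2), there is therefore a constant $c_1>0$ such that, with probability tending to one,
$$\mathcal K_i(\vartheta,k)\ge c_1d\quad\text{for all $i$, all $\vartheta$ and all }k\ne z_i^*.\tag{S.5}$$
Set $\delta=c_1/12$. The same decomposition and Step 3 show that, for almost all rows,
$$\sup_{\vartheta,k}|\Lambda_i(\vartheta,k;w^*)+\mathcal K_i(\vartheta,k)|\le\delta d.\tag{S.6}$$
Replacing $w^*$ by $w$ changes $\Lambda_i$ by at most $C\sum_j(A_{ij}+\eta^2)1\{w_j\ne w_j^*\}$. Apply (b) with $v_j=\hat q(w_j\ne w_j^*)$. For almost all rows,
$$E_{\hat q}\sup_{\vartheta,k}|\Lambda_i(\vartheta,k;w)-\Lambda_i(\vartheta,k;w^*)|\le\delta d.\tag{S.7}$$

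If $i$ and $i'$ share a true community and $\|\theta_i^*-\theta^*_{i'}\|_\infty\le\delta'\eta$, then $|\mathcal K_i-\mathcal K_{i'}|\le C\delta'd$ uniformly. By (C3), each $i$ has $\gamma n$ such rows $i'$. One of them satisfies
$$\mathcal K_{i'}(\theta_{i'},z_i^*)\le\mathcal K(z^*,w^*)/(\gamma n)=o_p(d).$$
Take $\delta'$ small. With probability tending to one, every row $i$ then has an admissible vector $\vartheta^i$ with $\mathcal K_i(\vartheta^i,z_i^*)\le\delta d$.

Now replace $\theta_i$ by $\vartheta^i$, and replace $\hat q$ by its image under the map that resets $z_i$ to $z_i^*$. The new pair lies in $\mathcal Q\times\mathcal C$. The entropy and prior terms decrease by at most $\log(K/\pi_0)$, and the likelihood terms of the other rows do not change. Optimality gives
$$E_{\hat q}\Lambda_i(\theta_i,z_i;w)\ge E_{\hat q}\Lambda_i(\vartheta^i,z_i^*;w)-\log(K/\pi_0).$$
By (S.6) and (S.7), $\max_k\Lambda_i(\theta_i,k;w^*)\ge-5\delta d$ for almost all rows. For these rows, (S.5) and (S.6) bound every term with $k\ne z_i^*$ by $-11\delta d$. Hence, for almost all rows,
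$$\Lambda_i(\theta_i,z_i^*;w^*)-\max_{k\ne z_i^*}\Lambda_i(\theta_i,k;w^*)\ge c_1d/2.\tag{S.8}$$
The analogous statement holds for columns.

*Step 5: margins imply a vanishing gap.* For $x,y\in\mathbb R^r$, define the product measures
$$\mu_y(z)\propto\prod_if_i(z_i)\,e^{-\langle X(z),y\rangle},\qquad\nu_x(w)\propto\prod_jg_j(w_j)\,e^{-\langle x,Y(w)\rangle}.$$
Put $X^*=X(z^*)$ and $Y^*=Y(w^*)$. Then $\mu_{Y^*}=p(\cdot\mid w^*)$, and its log-odds are the differences of the $\Lambda_i(\theta_i,k;w^*)$ up to $O(1)$.

Let $b=\epsilon_1\eta n$ for a small constant $\epsilon_1$. Moving $y$ by at most $3b$ in each coordinate changes these log-odds by at most $6r\epsilon_1d\le c_1d/4$. By (S.8), uniformly over $\|y-Y^*\|_\infty\le3b$, the expected number of row errors under $\mu_y$ is
$$o_p(n/d)+O(me^{-c_1d/4})=o_p(n/d).$$
One error changes each coordinate of $X$ by at most $\eta$. Since rows are independent under $\mu_y$ and $\eta^2n/d=1$,
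$$\|E_{\mu_y}X-X^*\|_\infty\le b,\qquad\operatorname{tr}\mathrm{Cov}_{\mu_y}(X)\le v,\tag{S.9}$$
for all these $y$, with probability tending to one, where $v=o_p(1)$. We may take the same bounds for $Y$ under $\nu_x$ when $\|x-X^*\|_\infty\le3b$. We work on this event and assume $rv\le1/2$.

Let $\mathcal X$ and $\mathcal Y$ be the closed cubes of radius $b$ about $X^*$ and $Y^*$. By Brouwer's theorem, there is $(x_0,y_0)\in\mathcal X\times\mathcal Y$ with
$$x_0=E_{\mu_{y_0}}X,\qquad y_0=E_{\nu_{x_0}}Y .$$
Put $q=\mu_{y_0}\otimes\nu_{x_0}$. By (1), $p=q\,e^{-\langle X-x_0,Y-y_0\rangle}/Z$ for a normalizing constant $Z$. The exponent has mean zero under $q$, so
$$\Gamma(A,\Phi)\le\mathrm{KL}(q\|p)=\log Z .$$

The Hessian of a cumulant generating function is the covariance under the tilted law. Taylor's theorem and (S.9) therefore give
$$Z\,p(Y\in\mathcal Y)\le E_{\nu_{x_0}}\big[1\{Y\in\mathcal Y\}e^{v\|Y-y_0\|^2/2}\big]\le E_{\nu_{x_0}}e^{rvV^2/2},$$
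where $V=\|Y-y_0\|_\infty1\{Y\in\mathcal Y\}\le2b$.

For the same reason, each coordinate of $Y-y_0$ has moment generating function at most $e^{vu^2/2}$ for $|u|\le2b$. Chernoff's bound with $u=\pm t$ gives $\nu_{x_0}(V>t)\le2re^{-t^2/2}$ for $t\le2b$, and hence for all $t\ge0$. Integrating,
$$Z\,p(Y\in\mathcal Y)\le1+4r^2v .$$
By Step 2 and Markov's inequality, $p(Y\in\mathcal Y)=1-o_p(1)$. Thus $\Gamma(A,\Phi)=o_p(1)$.

Finally,
$$\ell(\hat\Phi_{\rm ML})\ge\ell(\hat\Phi_{\rm V})\ge J(\hat q_1\otimes\hat q_2,\hat\Phi_{\rm V})\ge\ell(\hat\Phi_{\rm ML})-\Gamma(A,\hat\Phi_{\rm ML}),$$
which proves the convergence of the likelihood ratio. Since $\mathrm{KL}(\hat q_1\otimes\hat q_2\|p_{\hat\Phi_{\rm V}})=\Gamma(A,\hat\Phi_{\rm V})$, Pinsker's inequality gives the convergence in total variation. ∎
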